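\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\oA}{\overline{A}}
\newcommand{\ob}{\overline{b}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\medskip\noindent\textbf{Proof\ }}{\hfill$\square$\par\medskip}

\title{A Short Proof of the Preimage Theorem for ReLU-Layers\\ via Touching Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behrmann, Dittmer, Fernsel and Maa\ss{} characterized when the preimage of an output of a $\relu$-layer is a single point and when it is a compact polytope. The known proofs treat the four implications of this theorem separately. We prove both characterizations at once: one inequality gives both sufficiency statements, and following a ray to the first constraint it meets gives both necessity statements. The same two steps bound the size of the preimage from above and below.
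\end{abstract}

\section{Introduction}
A rectifier layer discards information, since it records of a negative pre-activation only that it was not positive. How much is lost at a given input $x$? The answer lies in the set of all $x'$ with
\[
\relu(Ax'+b)=\relu(Ax+b).
\]
If this preimage is a single point, then $x$ can be recovered exactly. If it is bounded, then $x$ can be recovered up to a bounded error. Otherwise the layer ignores some arbitrarily large changes of its input.

The main theorem of \citet[Theorem~4]{bdfm} separates these cases by a condition called omnidirectionality. In this note we give a simpler proof of the whole theorem. The idea is to work with the constraints that are tight \emph{somewhere} on the preimage, instead of those that are tight at a chosen point. Uniqueness then needs no argument beyond the one for boundedness.

\subsection{Related Work and Contributions}
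Preimages of rectifier layers are described geometrically by \citet{carlsson} and \citet{vallin}. Injectivity on a whole domain, as opposed to at one input, is studied by \citet{bruna}, \citet{puthawala} and \citet{haider}. Omnidirectional families are, by duality, the positive spanning sets of \citet{davis}.

\citet{bdfm} reduce their theorem to a system of linear inequalities, and we keep this reduction. They obtain the singleton criterion from an auxiliary theorem, whose harder direction uses contraposition and a small perturbation of a solution. Criteria of this type are classical in linear programming \citep{mangasarian}. Their written proof does not treat the compactness criterion. The textbook way to supply it is the theorem that a nonempty closed convex set is bounded exactly when it has no nonzero recession direction \citep[Theorem~8.4]{rockafellar}.

Another proof of the compactness criterion follows from \citet[Theorems~3.8 and~3.9]{fs}. It rests on Farkas' lemma and on the description of the normal cones of a polyhedron. Their necessity argument is the closest to ours: it involves only constraints that are tight somewhere, although it is not used there to discuss uniqueness.

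Both of our tools are standard. One is the ratio test of the simplex method \citep{dantzig}. The other is an unnormalized form of the cosine measure from direct search \citep{klt}, which yields an elementary error bound in the spirit of \citet{hoffman}. What we add is the way they are combined:
\begin{itemize}
\item We prove the four implications of the theorem with two arguments of a few lines each. They need no duality, no perturbation and no sequences. Beyond linear algebra, we use only that a continuous function attains its minimum on the sphere. (See Section~\ref{sec:pre}. The complete proof is Appendix~\ref{app:main}.)
\item We show that the same two arguments determine the radius of a bounded preimage up to explicit factors. (See Section~\ref{sec:size}.)
\end{itemize}

\subsection{Notation}
We follow the notation of \citet{bdfm}.
\begin{itemize}
\item Layer: weights $A\in\R^{m\times n}$ and bias $b\in\R^m$, both arbitrary.
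\item Input and output: $x\in\R^n$ and $y=\relu(Ax+b)$, where $\relu(t)=\max(t,0)$ acts entrywise.
\item Restriction: $M|_I$ keeps the rows of a matrix or vector $M$ with index in $I$. A condition in the subscript, as in $A|_{y>0}$, stands for the indices that satisfy it.
\end{itemize}
Inequalities between vectors hold entrywise, $\|\cdot\|$ is the Euclidean norm, and $\sN(M)$ is the null space of $M$. A compact polytope is a bounded intersection of finitely many closed halfspaces.

\section{Preimages of a ReLU Layer}
\label{sec:pre}
\subsection{Theoretical Analysis}
We first recall the condition in which the theorem is phrased.

\begin{definition}[Omnidirectionality, \citealp{bdfm}]\mbox{}
\begin{enumerate}[\bfseries i)]
\item A matrix $M$ with $k$ columns is omnidirectional if $v=0$ is the only $v\in\R^k$ with $Mv\le0$.
\item A pair $(M,c)$ is omnidirectional for $p\in\R^k$ if, in addition, $Mp+c=0$.
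\end{enumerate}
\end{definition}
In other words, $Mv$ must have a positive entry for every $v\neq0$. This property is kept when rows are added. For $k=0$ it always holds, even if $M$ has no rows.

The positive outputs determine $x$ up to a vector in $\sN(A|_{y>0})$. Let the rows of $O\in\R^{k\times n}$ be an orthonormal basis of this space, and put
\[
x_\perp:=x-O^TOx,\qquad \oA:=A|_{y=0}\,O^T,\qquad \ob:=b|_{y=0}+A|_{y=0}\,x_\perp .
\]

\begin{theorem}[Preimages, \citealp{bdfm}]
\label{thm:main}
The preimage of $y$ under the layer is
\begin{enumerate}[\bfseries i)]
\item a singleton if and only if $(\oA|_I,\ob|_I)$ is omnidirectional for $p$, for some set $I$ of rows and some $p\in\R^k$;
\item a compact polytope with finite volume if and only if $\oA$ is omnidirectional.
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement has $p\in\R^n$, where the dimensions require $\R^k$. It also has $AO^T$ for $\oA$. The additional rows of $AO^T$ are zero, so they do not affect omnidirectionality, and they have no counterpart in $\ob$. Algorithm~1 of \citet{bdfm} omits them as well.
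\end{remark}

The preimage is an isometric copy of the polyhedron
\[
Q:=\{u\in\R^k: g(u)\le0\},\qquad\text{where } g(u):=\oA u+\ob .
\]
The index set that serves both parts of the theorem is the following.

\begin{definition}[Touching rows]
Row $i$ touches $Q$ if $g_i$ vanishes at some point of $Q$. We write $T$ for the set of touching rows.
\end{definition}

The proof in Appendix~\ref{app:main} consists of two observations.
\begin{enumerate}[(A)]
\item If $\oA|_I$ is omnidirectional, then $Q$ lies in a ball around any given point $p$, with radius proportional to $\max_{i\in I}(-g_i(p))$.
\item If $Q$ is bounded, then $\oA|_T$ is omnidirectional, because every ray that starts in $Q$ is stopped by a touching row.
\end{enumerate}
Together they give part ii). They also give part i): the ball in (A) has radius zero when $g(p)|_I=0$, and rows that touch a single point all vanish at that point. Table~\ref{tab} lists the arguments that (A) and (B) replace.

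\begin{table}[ht]
\centering
\caption{The four implications of Theorem~\ref{thm:main}.}
\label{tab}
\smallskip
\begin{tabular}{@{}lp{0.7\textwidth}c@{}}
\toprule
Implication & Earlier argument & Here\\
\midrule
i) $\Leftarrow$ & Substitution into the definition \citep{bdfm} & (A)\\
ii) $\Leftarrow$ & Limit direction of an unbounded sequence \citep{rockafellar}, or Farkas' lemma and coordinate bounds \citep{fs} & (A)\\
\addlinespace
i) $\Rightarrow$ & Contraposition, splitting into tight and slack rows, and a small perturbation \citep{bdfm} & (B)\\
ii) $\Rightarrow$ & Recession ray \citep{rockafellar}, or normal cones \citep{fs} & (B)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
\label{rem:readings}
Part ii) remains true if ``polytope'' means the convex hull of finitely many points. Moreover, if $\oA$ is not omnidirectional, then the preimage has infinite volume within its affine hull. Appendix~\ref{app:readings} includes the standard arguments. The proof of Theorem~\ref{thm:main} does not use them.
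\end{remark}

\subsection{Example}
\label{sec:example}
All three kinds of preimage occur for the layer on $\R^2$ with pre-activations
\[
x_2,\qquad x_1+x_2-1,\qquad -x_1+x_2-1,\qquad x_1-2 .
\]
Take $x=(0,h)$. For $0<h\le1$ only the first output is positive. With $O=(1,0)$ we get
\[
g(u)=(u+h-1,\;-u+h-1,\;u-2),\qquad Q=[h-1,\,1-h].
\]
The first two rows of $g$ touch $Q$ and are omnidirectional, while the third does not touch. For $h<1$ the two rows touch at opposite ends of a segment. At $h=1$ the ends meet, and the same rows form the index set of Theorem~\ref{thm:main}\,i). For $h\le0$ we have $y=0$ and may take $\oA=A$. Since $A(0,-1)^T\le0$, the preimage is then unbounded.

\section{Size of Preimages}
\label{sec:size}
Observations (A) and (B) also show how a compact preimage shrinks to a point. Let $k\ge1$ and let $\oA$ be omnidirectional. The vector $s:=-(Ax+b)|_{y=0}\ge0$ records how far each inactive neuron is from switching on. Let $\theta\ge0$ be the smallest threshold for which $\oA|_{s\le\theta}$ is omnidirectional. Let $\alpha$ be the largest norm of a row of $\oA$, and for a nonempty set $I$ of rows put
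\begin{equation}
\label{eq:kappa}
\kappa_I:=\min_{\|v\|=1}\ \max_{i\in I}\ (\oA v)_i .
\end{equation}

\begin{corollary}[Radius of the preimage]
\label{cor:size}
Let $r$ be the largest distance from $x$ to an input with the same output, and let $I=\{i:s_i\le\theta\}$. Then
\[
\theta/\alpha\;\le\; r\;\le\;\theta/\kappa_I .
\]
\end{corollary}
The proof is in Appendix~\ref{app:size}. In particular, $r=0$ exactly when $\theta=0$, which is the singleton criterion again. Both bounds are attained in Section~\ref{sec:example}, where $\alpha=\kappa_I=1$ and $r=\theta=1-h$ for $0<h\le1$.

\section{Conclusion and Outlook}
The criteria for unique and for bounded preimages of a $\relu$-layer have a common proof. Omnidirectional rows confine the preimage to a ball, and the rows that touch a bounded preimage are omnidirectional. Linear priors satisfied by the input, such as nonnegativity, only add rows to $g$ and are covered by the same proof. For several layers the preimage is a union of polyhedra and need not be convex. A ray may then leave it and return, so an extension would need a further idea.

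\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof for Section~\ref{sec:pre}}
\label{app:main}

\begin{proof}(Theorem~\ref{thm:main}, Preimages)\\
An input $x'$ has output $y$ exactly when $A|_{y>0}(x'-x)=0$ and $(Ax'+b)|_{y=0}\le0$. The first condition says that $x'=x_\perp+O^Tu$ for some $u\in\R^k$, and the second then reads $g(u)\le0$. So the preimage is an isometric copy of the polyhedron $Q$, which contains $q:=Ox$. It is a compact polytope with finite volume exactly when $Q$ is bounded. If $k=0$, then $Q$ is a point and both criteria hold, with $I=\emptyset$. Let $k\ge1$.

\medskip\noindent\underline{``$\Leftarrow$'' in i) and ii)}\\
Let $\oA|_I$ be omnidirectional. The continuous function $v\mapsto\max_{i\in I}(\oA v)_i$ is positive on the unit sphere, so its minimum $\kappa_I$ there is positive. By homogeneity, all $u\in Q$ and $p\in\R^k$ satisfy
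\begin{equation}
\label{eq:ball}
\kappa_I\,\|u-p\|\;\le\;\max_{i\in I}\bigl(g_i(u)-g_i(p)\bigr)\;\le\;\max_{i\in I}\bigl(-g_i(p)\bigr).
\end{equation}
Hence $Q$ is bounded, and $Q=\{p\}$ if $g(p)|_I=0$.

\medskip\noindent\underline{``$\Rightarrow$'' in i) and ii)}\\
Let $Q$ be bounded and $v\neq0$. The ray $q+tv$, $t\ge0$, leaves $Q$, so some of the $g_i$ strictly increase along it. Stop when the first of these vanishes, that is, at
\begin{equation}
\label{eq:stop}
t=\min\left\{\frac{-g_i(q)}{(\oA v)_i}\;:\;(\oA v)_i>0\right\}\ge0 .
\end{equation}
Then $q+tv\in Q$, so a row $i$ attaining the minimum lies in $T$ and has $(\oA v)_i>0$. Hence $\oA|_T$ is omnidirectional, and so is $\oA$. If $Q=\{q\}$, then $g(q)|_T=0$ by the definition of $T$, so $(\oA|_T,\ob|_T)$ is omnidirectional for $q$.
\end{proof}

\section{Proof for Section~\ref{sec:size}}
\label{app:size}

\begin{proof}(Corollary~\ref{cor:size}, Radius of the preimage)\\
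With $q=Ox$ we have $s=-g(q)$ and $r=\max_{u\in Q}\|u-q\|$. The upper bound is \eqref{eq:ball} with $p=q$. For a unit vector $v$, the time $t$ in \eqref{eq:stop} is at most $r$. A row attaining the minimum therefore has $(\oA v)_i>0$ and $s_i=t\,(\oA v)_i\le r\alpha$. Hence $\oA|_{s\le r\alpha}$ is omnidirectional, and $\theta\le r\alpha$.
\end{proof}

\section{Vertices and Volume}
\label{app:readings}

\begin{proof}(Remark~\ref{rem:readings})\\
A convex hull of finitely many points is bounded, so necessity in part ii) is unchanged. Conversely, let $\oA$ be omnidirectional. For $u\in Q$ put $J(u):=\{i:g_i(u)=0\}$, and call $u$ a vertex if $\sN(\oA|_{J(u)})=\{0\}$. A vertex is determined by $J(u)$, so there are finitely many. If $u$ is not a vertex, choose $v\neq0$ in this null space. Both $\oA v$ and $-\oA v$ have a positive entry, so the step \eqref{eq:stop} can be taken from $u$ in both directions $\pm v$. It yields two points of $Q$ with $u$ between them. At each of them all rows of $J(u)$ vanish, and so does a row with $(\oA v)_i\neq0$, which is not in $J(u)$. By downward induction on $|J(u)|$, every $u\in Q$ is a convex combination of vertices. As $Q$ is convex, it is their convex hull.

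Now suppose that $\oA v\le0$ for some $v\neq0$. The convex set $Q$ contains a simplex $S$ of the same dimension as its affine hull. Rescale $v$ so that its length exceeds the diameter of $S$. The translates $S+jv$, $j=0,1,2,\dots$, are disjoint, lie in $Q$ and have the same positive volume in that affine hull. Hence the volume of $Q$ there is infinite.
\end{proof}

\end{document}
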